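# Rank-penalized estimation of a low-rank plus diagonal covariance matrix: optimal rates and the minimal penalty

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Akaike information criterion; factor analysis; Kullback–Leibler loss; minimal penalty; minimax rate; oracle inequality.

**Abstract.** We analyze the rank-penalized likelihood estimator of Wu, Qin & Zhu (2020), computed from $n$ Gaussian observations in dimension $p$. We prove an oracle inequality in Kullback–Leibler loss that holds for every population covariance matrix, needs no eigenvalue condition, and allows $p$ to be exponentially large in $n$. When the low-rank component has rank $r_0$, it gives the minimax rate $p(r_0+1)/n$ and removes the logarithm from the known Frobenius rate. The penalty is a bounded, explicit multiple of Akaike's. Any multiplier exceeding $1/2+\{\sqrt\gamma-\log(1+\sqrt\gamma)\}/\gamma$ by a fixed margin suffices, where $\gamma=p/n$. For bounded $\gamma$, this threshold cannot be lowered.

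## 1. INTRODUCTION

### 1.1 Brief review

When the number of variables $p$ is comparable with the sample size $n$, or larger, a covariance matrix can be estimated well only with the help of some structure. Cai, Ren & Zhou (2016) survey the structures in common use. One of the oldest is that of factor analysis, in which the covariance matrix is a low-rank matrix plus a diagonal matrix of noise variances.

Much of the high-dimensional theory for this model assumes strong factors. Under that assumption, Bai & Li (2012) studied maximum likelihood with the noise variances confined to a compact interval, and Fan, Liao & Mincheva (2013) studied principal components followed by thresholding. Chandrasekaran, Parrilo & Willsky (2012) and Agarwal, Negahban & Wainwright (2012) used nuclear-norm penalties. Their results for this model need $n$ to be at least of order $p$, together with conditions that separate the two components.

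Wu, Qin & Zhu (2020) penalized the rank itself. Their main result, Theorem 3 in the arXiv version, bounds the error in the precision matrix by
$$\|\hat\Theta-\Theta_0\|_F=O_p\big[\{p\max(r_0,\log p)/n\}^{1/2}\big],\tag{1}$$
where $r_0$ is the true rank. It assumes that the model is correct and that the population eigenvalues are bounded above and below. The proof uses a lower bound on the smallest sample eigenvalue, so it needs $p/n$ to be small. Their example of an admissible penalty is that of the Akaike information criterion (AIC; Akaike, 1987) times a multiplier. The multiplier must diverge, at a speed limited by unknown features of $\Theta_0$.

How small a penalty can be is understood in simpler models. Birgé & Massart (2007) developed the notion of a minimal penalty for Gaussian model selection, and Bunea, She & Wegkamp (2011) calibrated rank penalties in multivariate regression. For covariance matrices with *equal* noise variances, Bai, Choi & Fujikoshi (2018) studied when AIC selects the true rank. In the same model, Hu et al. (2020, Theorem 5) proved rank consistency when the spikes are large enough and the multiplier exceeds
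$$\delta_*(\gamma)=\frac12+\frac{\sqrt\gamma-\log(1+\sqrt\gamma)}{\gamma},\qquad\gamma=p/n.\tag{2}$$
This function also appears in the earlier preprint arXiv:1708.07595. With equal noise variances, the maximized likelihood is an explicit function of the sample eigenvalues. No such formula is available in factor analysis, where $p$ variances are fitted along with the factors and some of them may approach zero.

### 1.2 Summary of this paper

Our main result, Theorem 3, strengthens the theorem of Wu, Qin & Zhu for their AIC-type penalty in three ways.

1. It holds for every positive definite covariance matrix, whether or not the model is correct, and it allows $p\gg n$. The constants do not depend on the covariance matrix.
2. It gives the minimax rate $p(r_0+1)/n$ in Kullback–Leibler loss. As a corollary, the $\log p$ in (1) disappears.
3. The multiplier need only exceed (2) by a fixed margin, and this threshold is exact when $p/n$ is bounded. Thus the constant known for equal noise variances also governs the unrestricted factor analysis likelihood.

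Section 2 sets up the problem. Section 3 gives two uniform bounds on the likelihood, and Section 4 applies them to the penalized estimator and gives matching lower bounds. The proofs are in the Appendix.

## 2. THE LOW-RANK AND DIAGONAL MODEL

### 2.1 Notations

For a matrix $A$, we write $|A|$ for its determinant and $\operatorname{col}(A)$ for its column space. The Frobenius, operator and nuclear norms are $\|A\|_F$, $\|A\|_{op}$ and $\|A\|_*$, and $\preceq$ is the positive semi-definite order. Put
$$\phi(x)=x-1-\log x,\qquad \gamma=p/n,\qquad \nu=\min(n,p).$$
The function $\delta_*$ decreases from $\delta_*(0)=1$ to $1/2$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. "With high probability" means with probability at least $1-Ce^{-c\nu}$.

### 2.2 Problem set-up

Let $x_1,\dots,x_n$ be independent centered Gaussian vectors with covariance matrix $\Sigma_0\succ0$. Put $\Theta_0=\Sigma_0^{-1}$ and $S=n^{-1}\sum_i x_ix_i^T$. The candidate precision matrices with $r$ factors form the set
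$$\mathbf F^r=\{D-L\succ0:\ D\text{ diagonal},\ L\succeq0,\ \operatorname{rank}(L)\le r\}.$$
By the Woodbury identity, $D-L\in\mathbf F^r$ has inverse $D^{-1}+L'$ with $L'\succeq0$ of rank at most $r$, and conversely. The set $\mathbf F^{p-1}$ contains every positive definite matrix.

The likelihood criterion and the Kullback–Leibler loss are
$$f(\Theta)=\operatorname{tr}(\Theta S)-\log|\Theta|,\qquad K(\Theta)=\operatorname{tr}(\Theta\Sigma_0)-\log|\Theta\Sigma_0|-p.\tag{3}$$
Wu, Qin & Zhu use the loss $K$ in their simulations.

We consider ranks up to a limit $R\le p-1$. Some limit is needed when $p>n$, because $(S+tI)^{-1}\in\mathbf F^n$ and $f\{(S+tI)^{-1}\}\to-\infty$ as $t\downarrow0$. Our conditions on $R$ are expressed through
$$\ell(R)=(R+1)\log\{ep/(R+1)\}.$$

## 3. PRECISION MATRIX ESTIMATION WITH FIXED RANK

### 3.1 The likelihood controls the loss

The first theorem compares all candidates with one nonrandom matrix $\Theta_*$, which need not be the truth.

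**Theorem 1.** *There are absolute constants $c,C$ such that the following holds. Let $\ell(R)\le cn$, $s\le R$ and $\Theta_*\in\mathbf F^s$. With high probability, for all $r\le R$ and all $\Theta\in\mathbf F^r$,*
$$K(\Theta)\le2\{f(\Theta)-f(\Theta_*)\}+C\{K(\Theta_*)+(r+s+1)\gamma\}.\tag{4}$$

Taking $r=s=R$ shows that the maximum likelihood estimator over $\mathbf F^r$ has loss at most $C\{\inf_{\mathbf F^r}K+(r+1)p/n\}$. This covers ranks that are too large and ranks that are too small, with no condition on the approximation error.

### 3.2 The likelihood gained by each factor

To calibrate a penalty, we need the exact coefficient of $r$ in the largest possible decrease of $f$.

**Theorem 2.** *For each $\eta\in(0,1)$ there are constants $c,C$, depending only on $\eta$, such that the following holds. Let $\ell(R)\le c\nu$, $s\le R$ and $\Theta_*\in\mathbf F^s$. With high probability, for all $r\le R$ and all $\Theta\in\mathbf F^r$,*
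$$f(\Theta_*)-f(\Theta)\le2\{\delta_*(\gamma)+\eta\}r\gamma+\eta K(\Theta)+C\{K(\Theta_*)+(s+1)\gamma\}.\tag{5}$$

### 3.3 Discussion

The quantity $2\gamma\delta_*(\gamma)=\phi\{(1+\sqrt\gamma)^2\}$ is the gain from fitting one principal component to white noise of known variance. By Theorem 2, a spurious factor gains no more than this, to first order, when all the noise variances are free to move with it.

The difficulty in Theorem 1 is that $S$ is singular when $p>n$, while $\Theta$ may have arbitrarily large eigenvalues. We show that the unbounded part of $\Theta$ is a sum of squares of linear forms, each involving only $r+1$ variables and $s$ fixed directions. The sample estimates the variances of all such forms with small relative error.

## 4. PRECISION MATRIX ESTIMATION WITH RANK PENALTY

### 4.1 The estimation method

We use the penalty of Wu, Qin & Zhu,
$$\tau(r)=\delta\{2p(r+1)-r(r-1)\}/n,\tag{6}$$
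for which $\delta=1$ gives AIC. The infimum of $f$ over $\mathbf F^r$ need not be attained, so we allow a tolerance. A *solution* is any pair with $0\le\hat r\le R$, $\hat\Theta\in\mathbf F^{\hat r}$ and
$$f(\hat\Theta)+\tau(\hat r)\le\min_{0\le r\le R}\ \inf_{\Theta\in\mathbf F^r}\{f(\Theta)+\tau(r)\}+\gamma.\tag{7}$$
Solutions exist on the event of Theorem 1, since (4) bounds $f$ from below.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$, and suppose that either*

*(a) $\delta\ge\delta_*(p/n)+\varepsilon$ and $\ell(R)\le c\min(n,p)$; or*

*(b) $\delta\ge\delta_0$ and $\ell(R)\le cn$.*

*Then, for every $\Sigma_0\succ0$, with probability at least $1-Ce^{-c\min(n,p)}$, every solution of (7) satisfies*
$$K(\hat\Theta)+\delta\frac{p\hat r}{n}\le C\min_{0\le s\le R}\left\{\inf_{\Theta\in\mathbf F^s}K(\Theta)+\delta\frac{p(s+1)}{n}\right\}.\tag{8}$$
*In case (a), the constants $c,C$ depend only on $\varepsilon$. In case (b), $c,C$ and $\delta_0$ are absolute.*

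Since $\ell(p-1)=p$, case (b) allows all ranks to compete when $p\le cn$. For fixed $R$, both cases allow $\log p$ to be of order $n$.

**Corollary 1.** *In the setting of Theorem 3, suppose $\Theta_0\in\mathbf F^{r_0}$ with $r_0\le R$, and let $C_0$ be the constant in (8). With high probability,*
$$K(\hat\Theta)\le C_0\delta\,p(r_0+1)/n,\qquad \hat r\le C_0(r_0+1).$$
*Suppose also that either (i) $p(r_0+1)\le n$, or (ii) $p\le n/2$ and $R\ge\min\{p-1,\,C_0(r_0+1)+1\}$. Then, with high probability,*
$$\|\hat\Theta-\Theta_0\|_F\le C_{\varepsilon,\delta}\|\Theta_0\|_{op}\{p(r_0+1)/n\}^{1/2}.\tag{9}$$

Condition (i) holds eventually whenever the rate in (1) tends to zero. No upper bound on the eigenvalues of $\Sigma_0$ is needed, so (9) covers strong factors as well as weak ones.

**Remark 1.** *By continuity, Theorems 1 and 2 extend to positive definite limits of members of $\mathbf F^r$, and hence so does Theorem 3. Solutions with zero fitted noise variances, known as Heywood cases, are therefore covered.*

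### 4.2 The threshold cannot be lowered

**Theorem 4.** *Let $\Sigma_0=I$. Suppose that $n,p,R\to\infty$, $R=o(p)$ and $p/n\to\gamma_0\in[0,\infty)$. Fix $0<\delta<\delta_*(\gamma_0)$. There is $c=c(\delta,\gamma_0)>0$ such that, with probability tending to one, every solution of (7) satisfies*
$$K(\hat\Theta)\ge cRp/n.$$

In the same setting, Theorem 3(a) gives $K(\hat\Theta)=O_p(p/n)$ for every fixed $\delta>\delta_*(\gamma_0)$. Crossing the threshold therefore inflates the loss by a factor of order at least $R$.

### 4.3 The rate cannot be improved

**Theorem 5.** *Let $n\ge6$ and $1\le r\le\min(n,p/2)$. Every positive definite estimator $\tilde\Theta$ satisfies*
$$\sup_{\Theta_0\in\mathbf F^r}\Pr\{K(\tilde\Theta)>cpr/n\}\ge1/2.$$
*If $p\le n$, the same holds for the loss $\|\tilde\Theta-\Theta_0\|_F^2$, with the supremum restricted to matrices whose eigenvalues lie in $[1/17,17]$.*

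### 4.4 Discussion

Any fixed $\delta>1$ is admissible in Theorem 3(a) for all values of $p/n$. AIC itself is admissible whenever $p/n$ is bounded away from zero. Wu, Qin & Zhu ran their simulations at $p/n=0.5$, $1$ and $2$, tuning $\delta$ between $0.6$ and $1.4$, although their theory requires $\delta\to\infty$. The thresholds at these ratios are about $0.84$, $0.81$ and $0.77$.

When $p>n$, Theorem 5 rules out a uniformly small total loss. The loss per variable, $K(\hat\Theta)/p$, is nevertheless $O_p\{(r_0+1)/n\}$ for bounded $\delta$.

## 5. CONCLUSION

The rank-penalized likelihood estimator adapts to the unknown rank at the minimax rate, without conditions on eigenvalues, incoherence or factor strength. The penalty it needs is determined by $p/n$.

Several questions remain. We have not treated the boundary $\delta=\delta_*$, and Theorem 4 does not cover $p/n\to\infty$. We do not know whether the logarithm in $\ell(R)$ is necessary. The proofs use normality, and they do not show that any particular algorithm finds a solution of (7).

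## APPENDIX

### Common set-up

The proofs use five lemmas, which are stated and proved at the end.

Rescaling the variables preserves $\mathbf F^r$, the loss $K$ and differences of $f$. We may therefore assume $\Theta_*=I-L_*$. Put $U=\operatorname{col}(L_*)$ and $T=\Theta_*^{1/2}$. Then $\dim U\le s$ and $0\prec T\preceq I$. Moreover, $T$ preserves $U$ and is the identity on $U^\perp$. Define
$$\Gamma=T\Sigma_0T,\qquad W=TST,\qquad\kappa=K(\Theta_*)=\operatorname{tr}\phi(\Gamma).$$
We can write $W=\Gamma^{1/2}Y^TY\Gamma^{1/2}$, where the $n\times p$ matrix $\sqrt n\,Y$ has independent standard normal entries. For a fixed subspace $H$ of dimension $h$, Davidson & Szarek (2001, Theorem II.13) give
$$\Pr\Big\{\sup_{w\in H,\ \|w\|=1}\big|\|Yw\|-1\big|>(\sqrt h+t)/\sqrt n\Big\}\le2e^{-t^2/2}.\tag{10}$$

For a candidate $\Theta=D-L\in\mathbf F^r$, put
$$A=T^{-1}\Theta T^{-1},\qquad k=r+3s+1,\qquad\bar K=K(\Theta)+\kappa,\qquad\beta=\kappa+k\gamma.$$
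We split $A-I$ into a bounded part and a positive semi-definite part:
$$A-I=2N+Q,\qquad N=(A-I)(A+I)^{-1},\qquad Q=(A-I)^2(A+I)^{-1}.\tag{11}$$
Let $\mathbf M^k$ be the set of symmetric matrices that differ from a diagonal matrix by a matrix of rank at most $k$. The matrix $A-D$ has rank at most $r+2s$. Since $N=I-2(A+I)^{-1}$, so does $N-(D-I)(D+I)^{-1}$. Hence $N\in\mathbf M^k$ and $\|N\|_{op}\le1$.

For $J\subset\{1,\dots,p\}$, let $P_J$ be the coordinate projection and let $H_J=U+\operatorname{col}(P_J)$. None of the random events used below depends on $r$ or $\Theta$.

### Proof of Theorem 1

Put $Z=\operatorname{tr}\{(A-I)(\Gamma-W)\}$, so that $K(\Theta)=f(\Theta)-f(\Theta_*)+\kappa+Z$. For each $\eta\in(0,1)$ we prove
$$Z\le C\eta\bar K+C_\eta\beta,\tag{12}$$
where $C$ does not depend on $\eta$. Fixing $\eta$ with $C\eta\le1/2$ then gives (4). We work on the event of Lemma 3.

Suppose first that $\gamma\le\eta^2/16$. By (10) with $t=\sqrt p$, with high probability $W\succeq(1-\eta)\Gamma$. Equation (11) and Lemmas 3(c) and 4(b) give
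$$Z\le C\{(\beta\bar K)^{1/2}+\beta\}+2\eta\bar K,$$
which implies (12). From now on let $\gamma>\eta^2/16$, so that $k\le16\beta/\eta^2$.

*Step 1: separate the large diagonal entries.* Let $J=\{j:D_{jj}>3\}$. The entries of $(D-I)(D+I)^{-1}$ indexed by $J$ exceed $1/2$. Lemmas 1 and 4(b) therefore give
$$|J|\le k+4\|N\|_F^2\le k+4\bar K.$$
Define
$$\Pi=TP_{J^c}T,\qquad\bar\Pi=I-\Pi=L_*+TP_JT.$$
Both matrices lie between $0$ and $I$, and $\operatorname{rank}(\bar\Pi)\le|J|+s$. Write
$$A-I=M_1+\Phi+(\Pi A\bar\Pi+\bar\Pi A\Pi),\qquad M_1=\Pi A\Pi-I,\quad\Phi=\bar\Pi A\bar\Pi.$$

*Step 2: the bounded term.* We have $\Pi A\Pi=TP_{J^c}\Theta P_{J^c}T\preceq3I$. Thus $M_1\in\mathbf M^k$ and $\|M_1\|_{op}\le2$. Also, $M_1-(A-I)$ has rank at most $2(|J|+s)$.

Let $\lambda_i$ be the eigenvalues of $A$, and let $\mu_i=(\lambda_i-1)/(\lambda_i+1)$ be those of $N$. Considering $\lambda_i\le3$ and $\lambda_i>3$ separately shows that
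$$\min\{(\lambda_i-1)^2,4\}\le16\mu_i^2.\tag{13}$$
Weyl's inequality for singular values now gives
$$\|M_1\|_F^2\le8(|J|+s)+16\|N\|_F^2\le C(\bar K+k).$$
By Lemma 3(c),
$$|\operatorname{tr}\{M_1(\Gamma-W)\}|\le C\{\beta(\bar K+k)\}^{1/2}+C\beta.\tag{14}$$

*Step 3: the unbounded term.* Apply (10) to the subspaces $\Gamma^{1/2}H_{J'}$ with $|J'|=R+1$. There are at most $e^{\ell(R)}$ of them, each of dimension at most $2R+1$. If $\ell(R)\le c_\eta n$, then with high probability
$$w^TWw\ge(1-\eta)w^T\Gamma w\qquad\text{for all such }J'\text{ and all }w\in H_{J'}.$$
By Lemma 2, $\Theta$ is a sum of matrices $vv^T$, where each $v$ has at most $r+1$ nonzero entries. Hence $\Phi$ is a sum of matrices $ww^T$ with
$$w=\bar\Pi T^{-1}v=L_*T^{-1}v+TP_Jv\in H_{\operatorname{supp}(v)}.$$
It follows that
$$\operatorname{tr}(\Phi W)\ge(1-\eta)\operatorname{tr}(\Phi\Gamma).\tag{15}$$

Next we bound $\operatorname{tr}(\Phi\Gamma)$. Since $A\preceq Q+3I$ and $\bar\Pi Q\bar\Pi\preceq2Q+2\Pi Q\Pi$,
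$$\Phi\preceq2Q+M_2,\qquad M_2=3\bar\Pi^2+2\Pi Q\Pi.$$
From $Q\preceq A+I$ we get $\Pi Q\Pi\preceq4I$, so $\|M_2\|_{op}\le11$. The ordered eigenvalues of $\Pi Q\Pi$ are at most those of $Q$, and $Q\preceq(A-I)^2$. Hence (13) gives $\operatorname{tr}(M_2)\le3(|J|+s)+32\|N\|_F^2$. By Lemma 4(b) and (c),
$$\operatorname{tr}(\Phi\Gamma)\le C(\bar K+k).\tag{16}$$

*Step 4: the cross term.* Since $P_{J^c}DP_J=0$, the matrix
$$\Pi A\bar\Pi=TP_{J^c}\Theta T^{-1}L_*-TP_{J^c}LP_JT$$
has rank at most $r+s$. Put $F_1=A^{1/2}\bar\Pi$ and $F_2=P_1A^{1/2}\Pi$, where $P_1$ is the orthogonal projection onto $\operatorname{col}(F_1)$. Then $F_1^TF_2=\bar\Pi A\Pi$. As $F_1^T$ is injective on $\operatorname{col}(F_1)$, we have $\operatorname{rank}(F_2)\le r+s$.

Thus $M_3=F_2^TF_2$ has rank at most $k$ and satisfies $0\preceq M_3\preceq3I$. The Cauchy–Schwarz inequality gives
$$\pm(\Pi A\bar\Pi+\bar\Pi A\Pi)\preceq\eta\Phi+\eta^{-1}M_3.$$
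Lemmas 3(c) and 4(c) give $\operatorname{tr}\{M_3(\Gamma+W)\}\le C(k+\beta)$. Therefore
$$Z\le\operatorname{tr}\{M_1(\Gamma-W)\}+(1+\eta)\operatorname{tr}(\Phi\Gamma)-(1-\eta)\operatorname{tr}(\Phi W)+C\eta^{-1}(k+\beta).$$
By (15), the two terms containing $\Phi$ sum to at most $3\eta\operatorname{tr}(\Phi\Gamma)$. Now (14), (16) and $k\le16\beta/\eta^2$ yield (12). ∎

### Proof of Theorem 2

Put $\theta=\eta/4$. We will choose $\xi\in(0,1/2)$ in terms of $\theta$, and then $c$ in terms of both. Define
$$\psi(x)=\phi\{(1+x)^2\}=x^2+2\{x-\log(1+x)\},\qquad x\ge0.$$
Then $\psi(\sqrt\gamma)=2\gamma\delta_*(\gamma)\le2\gamma$ and $0\le\psi'(x)\le4x$.

*Step 1: reduce to a bounded matrix and white noise.* Mixing a candidate with the target is a familiar device in likelihood theory (van de Geer, 2000). Here we mix the covariance matrices, and set
$$B=\{(1-\theta)A^{-1}+\theta I\}^{-1}.$$
By the Woodbury identity, $TBT=\tilde D-\tilde L\in\mathbf F^{r+s}$. In particular, $\operatorname{rank}(B-\tilde D)\le k$. Comparing eigenvalues and using Lemma 4(b), we obtain
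$$\|B-I\|_{op}\le1/\theta,\qquad u:=\|B-I\|_F\le\|N\|_F/\theta\le\bar K^{1/2}/\theta.\tag{17}$$

The inequality between harmonic and arithmetic means gives $(1-\theta)(I-A)\preceq I-B$. Also, $\log|B|=\log|A|-\log|(1-\theta)I+\theta A|$. By Lemma 4(a) and then Lemma 3(b),
$$\begin{aligned}(1-\theta)\{f(\Theta_*)-f(\Theta)\}&\le\operatorname{tr}\{(I-B)W\}+\log|B|+\theta K(\Theta)+\kappa\\&\le g+\theta K(\Theta)+\xi(\bar K+k\gamma)+C_{\theta,\xi}\kappa,\end{aligned}\tag{18}$$
where $g=\operatorname{tr}\{(I-B)Y^TY\}+\log|B|$.

*Step 2: three uniform events.* Let $q=\lceil\xi^{-2}\rceil+1$. For small $c$, we have $(4q+1)(R+1)\le\nu/2$. There are at most $e^{4q\ell(R)}$ sets $J$ with $|J|\le4q(R+1)$. For each of them, let $\mathbf B_J$ be the unit ball of the subspace $(YH_J)^\perp\subset\mathbb R^n$.

For small $c$, the following hold with high probability, for all these sets $J$ and all diagonal matrices $E$:
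$$\sup_{w\in H_J,\ \|w\|=1}\big|\|Yw\|-1\big|\le\xi^2\min(1,\sqrt\gamma),\tag{19}$$
$$\sup_{w\in H_J^\perp,\ \|w\|\le1}\operatorname{dist}(Yw,\mathbf B_J)\le(1+\xi)\sqrt\gamma,\tag{20}$$
$$\|YE\|_{op}\le(1+\xi\sqrt\gamma)\|E\|_{op}+z_\xi\|E\|_F/\sqrt n.\tag{21}$$
Here $z_\xi$ is chosen so that $\mathbb E(|\zeta_1|-z_\xi)_+^2\le\xi^2/4$ for a standard normal variable $\zeta_1$.

Inequality (19) follows from (10) with $t=\xi^2\sqrt\nu/2$ and a union bound.

For (20), condition on the restriction of $Y$ to $H_J$, which is independent of its restriction to $H_J^\perp$. The norm of a standard normal vector has variance at most one. Hence a standard normal $\zeta\in\mathbb R^n$ satisfies
$$\mathbb E\operatorname{dist}(\zeta,\sqrt n\,\mathbf B_J)^2\le\dim H_J+1\le\xi^2p/4.$$
Apply Lemma 5 with $t=\xi\sqrt p/2$ and take a union bound.

For (21), apply Lemma 5 to $\sqrt n\,Y^T$ and the cube $[-z_\xi,z_\xi]^p$, with the same $t$. For every unit vector $v$, the vector $\sqrt n\,Y^Tv$ is then a point of the cube plus a vector of length at most $\sqrt n+\xi\sqrt p$. Multiplying by $E$ gives (21).

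*Step 3: decompose the likelihood.* Let $J$ index the $qk$ largest values of $|\tilde D_{jj}-1|$, and put $E=P_{J^c}(\tilde D-I)$. Lemma 1 and (17) give
$$\|E\|_F\le u,\qquad\|E\|_{op}\le\min(1/\theta,\ \xi u/\sqrt k).\tag{22}$$
Let the columns of $O_1$ and $O_2$ be orthonormal bases of $H_J$ and $H_J^\perp$. Put
$$Y_i=YO_i,\qquad B_{ij}=O_i^TBO_j,\qquad P=O_2O_2^T,\qquad G=O_2^T\tilde DO_2.$$
We have $T^{-1}O_2=O_2$, $T^{-1}H_J=H_J$ and $P_JO_2=0$. It follows that $B_{22}=G-O_2^T\tilde LO_2$, and that the columns of both $G-B_{22}$ and $B_{21}$ lie in
$$V=O_2^T\{\tilde DU+\operatorname{col}(\tilde L)\},\qquad k':=\dim V\le r+2s\le k.$$

Choose an orthonormal eigenbasis $(v_i)$ of $G^{-1/2}B_{22}G^{-1/2}$ whose first $k'$ vectors span $G^{-1/2}V$. The eigenvalues $a_i$ lie in $(0,1]$. Put
$$y_i=Y_2G^{1/2}v_i,\qquad b_i=a_i^{-1}B_{12}G^{-1/2}v_i.$$
For $i>k'$ we have $a_i=1$ and $b_i=0$. With $B'=B_{11}-B_{12}B_{22}^{-1}B_{21}$, completing the square gives
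$$\operatorname{tr}(BY^TY)=\operatorname{tr}(B'Y_1^TY_1)+\sum_ia_i\|y_i+Y_1b_i\|^2,\qquad|B|=|B'|\,|G|\prod_ia_i.$$
Consequently $g=g_1+g_2+g_3$, where
$$\begin{aligned}g_1&=\operatorname{tr}\{(I-B')Y_1^TY_1\}+\log|B'|,\\g_2&=\operatorname{tr}\{(I-G)Y_2^TY_2\}+\log|G|,\\g_3&=\sum_{i\le k'}\big(\|y_i\|^2-a_i\|y_i+Y_1b_i\|^2+\log a_i\big).\end{aligned}$$

*Step 4: bound $g_1$ and $g_2$.* Maximizing over $B'\succ0$ and using (19), we get
$$g_1\le\operatorname{tr}\phi(Y_1^TY_1)\le C(q+1)k\xi^4\gamma\le C\xi k\gamma.\tag{23}$$
Next, $\log|G|\le\operatorname{tr}(G-I)$ and $G-I=O_2^TEO_2$. The matrix $P_{J^c}-P$ has rank at most $s$, so $PEP\in\mathbf M^{2s+1}$. By Lemma 3(a), (17) and (22),
$$g_2\le-\operatorname{tr}\{PEP(Y^TY-I)\}\le\xi\bar K+C_{\theta,\xi}(s+1)\gamma.\tag{24}$$

*Step 5: bound $g_3$.* Write $y_i=y'+y''$ with $y'\in\operatorname{col}(Y_1)$ and $y''\perp\operatorname{col}(Y_1)$. Put $d=(\|y''\|-1)_+$, so that $\|y'\|^2+d^2=\operatorname{dist}(y_i,\mathbf B_J)^2$. The $i$th term of $g_3$ is at most
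$$\|y'\|^2+\sup_{0<a\le1}\{(1-a)\|y''\|^2+\log a\}=\|y'\|^2+\psi(d)\le\psi\{\operatorname{dist}(y_i,\mathbf B_J)\}.$$
The last inequality holds because $\psi(x)-x^2$ is increasing.

The vector $w=\tilde D^{1/2}O_2G^{-1/2}v_i$ has unit length and vanishes on $J$. Moreover,
$$y_i=YP\tilde D^{1/2}w=YPw+YPE(\tilde D^{1/2}+I)^{-1}w.$$
By (19), $\|YPE\|_{op}\le\|YE\|_{op}+2\|E\|_{op}$. For small $c$ we also have $z_\xi\sqrt{k/n}\le\xi$. Hence (20)–(22) give
$$\operatorname{dist}(y_i,\mathbf B_J)\le\sqrt\gamma+\omega,\qquad\omega=\xi(1+1/\theta)\sqrt\gamma+4\xi u/\sqrt k.$$
Using $\psi'(x)\le4x$ and (17), we obtain
$$g_3\le k\{\psi(\sqrt\gamma)+4\sqrt\gamma\,\omega+2\omega^2\}\le k\psi(\sqrt\gamma)+C_\theta\xi(k\gamma+\bar K).\tag{25}$$

*Step 6: combine the bounds.* Insert (23)–(25) into (18). Since $(1-\theta)^{-1}\le1+2\theta$,
$$f(\Theta_*)-f(\Theta)\le k\psi(\sqrt\gamma)+4\theta k\gamma+2\theta K(\Theta)+C_\theta\xi(k\gamma+\bar K)+C_{\theta,\xi}\{\kappa+(s+1)\gamma\}.$$
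Choose $\xi$ with $C_\theta\xi\le\eta/2$, and recall that $k=r+3s+1$. This gives (5). ∎

### Proof of Theorem 3

We take $\delta_0\ge1$, so $\delta\ge1/2$ in both cases. Choose $s\le R$ and $\Theta_*\in\mathbf F^s$ such that $b=K(\Theta_*)+\delta(s+1)\gamma$ is at most twice the minimum in (8). For $r\le R$,
$$\delta r\gamma(2-R/p)\le\tau(r)\le2\delta(r+1)\gamma.$$
Hence (7) implies
$$\tau(\hat r)\le f(\Theta_*)-f(\hat\Theta)+4b.\tag{26}$$
Together with Theorem 1, this gives an absolute constant $C_1\ge1$ such that
$$K(\hat\Theta)+2\tau(\hat r)\le C_1(b+\hat r\gamma).\tag{27}$$
Since $\tau(\hat r)\ge\delta\hat r\gamma$, case (b) follows with $\delta_0=C_1$.

In case (a), apply Theorem 2 with $\eta=\varepsilon/\{8(2+C_1)\}$. By (26) and (27),
$$\{2(\delta-\delta_*)-\delta R/p-\varepsilon/8\}\,\hat r\gamma\le C_\varepsilon b.$$
As $\delta_*\le1$ and $\delta\ge\delta_*+\varepsilon$, we have $2(\delta-\delta_*)\ge\varepsilon\delta$. For small $c$ we also have $R/p\le\varepsilon/4$. The expression in braces is therefore at least $\varepsilon\delta/2$. Thus $\delta\hat r\gamma\le C_\varepsilon b$, and (27) completes the proof. ∎

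### Proof of Corollary 1

The first two bounds follow from (8) with $s=r_0$. Suppose that the eigenvalues of $\hat\Theta\Sigma_0$ are at most $\Lambda$, where $\Lambda\ge1$. Since $(x-1)^2\le2\Lambda\phi(x)$ on $(0,\Lambda]$,
$$\|\hat\Theta-\Theta_0\|_F^2\le2\Lambda\|\Theta_0\|_{op}^2K(\hat\Theta).$$
It remains to bound $\Lambda$. In case (i), this follows from $K(\hat\Theta)\le C_0\delta$.

In case (ii), let $w$ be the largest eigenvalue of $\hat\Theta^{1/2}S\hat\Theta^{1/2}$, with unit eigenvector $v$. If $w>1$, the matrix
$$\Theta'=\hat\Theta^{1/2}\{I-(1-1/w)vv^T\}\hat\Theta^{1/2}$$
satisfies $f(\Theta')=f(\hat\Theta)-\phi(w)$. It lies in $\mathbf F^{r'}$, where $r'=\min(\hat r+1,p-1)\le R$. As $\tau(r')-\tau(\hat r)\le2\delta\gamma$, (7) gives $\phi(w)\le(2\delta+1)\gamma$. Thus $w\le C_\delta$.

By (10), $S\succeq c\Sigma_0$ with high probability. Hence $\hat\Theta\preceq wS^{-1}\preceq C_\delta\Theta_0$. ∎

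### Proof of Theorem 4

Let $w_1\ge w_2\ge\cdots$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_i$. If $\gamma_0>0$, their empirical distribution converges to the Marchenko–Pastur law, whose support has upper endpoint $(1+\sqrt{\gamma_0})^2$. If $\gamma_0=0$, the empirical distribution of $(w_i-1)/(2\sqrt\gamma)$ converges to the semicircle law on $[-1,1]$ (Bai & Yin, 1988).

Since $R=o(p)$, in both cases $w_R>1$ with probability tending to one, and
$$\phi(w_R)\ge2\gamma\{\delta_*(\gamma_0)-o_p(1)\}.$$
The matrix $\Theta'=I-\sum_{i\le R}(1-1/w_i)v_iv_i^T$ then lies in $\mathbf F^R$, and $f(I)-f(\Theta')=\sum_{i\le R}\phi(w_i)$. By (7) and $R\to\infty$,
$$f(I)-f(\hat\Theta)\ge2R\gamma\{\delta_*(\gamma_0)-\delta-o_p(1)\}.$$

Now use the common set-up with $\Theta_*=I$ and $A=\hat\Theta$, so that $\kappa=0$ and $S=Y^TY$. By (11) and Lemmas 3(a) and 4(b),
$$\begin{aligned}f(I)-f(\hat\Theta)&=\operatorname{tr}\{(A-I)(I-S)\}-K(\hat\Theta)\\&\le2|\operatorname{tr}\{N(S-I)\}|+\operatorname{tr}(Q)\\&\le C_{\gamma_0}\{R\gamma K(\hat\Theta)\}^{1/2}+2K(\hat\Theta).\end{aligned}$$
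The two bounds together force $K(\hat\Theta)\ge cR\gamma$. ∎

### Proof of Theorem 5

Put $q=p-r$. Give a $q\times r$ matrix $B$ the prior under which its entries are independent and normal, with mean zero and variance $1/n$. Let $x=(z,Bz+e)$, where $z\in\mathbb R^r$ and $e\in\mathbb R^q$ are independent standard normal vectors. Write $\Sigma_B$ for the covariance matrix of $x$ given $B$.

Let $X_1$ be the $n\times r$ matrix of observed values of $z$. Under the posterior, the rows of $B$ are independent and Gaussian with covariance $(nI+X_1^TX_1)^{-1}$. By (10), this covariance is at least $I/(10n)$ outside an event of probability $2e^{-n/2}$.

Suppose that this lower bound holds. Let $\mathcal P$ be an orthogonal projection of rank $d\ge1$ on $\mathbb R^{q\times r}$, and let $B'$ be a matrix, both determined by the data. Anderson's inequality and the Chernoff bound $\Pr(\chi_d^2\le d/100)<1/6$ give
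$$\Pr\{\|\mathcal P(B-B')\|_F^2>d/(1000n)\mid\text{data}\}\ge5/6.\tag{28}$$

Partition $\tilde\Theta$ into blocks of sizes $r$ and $q$, and put $B'=-\tilde\Theta_{22}^{-1}\tilde\Theta_{21}$. Completing the square shows that, under $\Sigma_B$,
$$K(\tilde\Theta)\ge\operatorname{tr}\phi(\tilde\Theta_{22})+\|\tilde\Theta_{22}^{1/2}(B-B')\|_F^2.$$
If at least $q/2$ eigenvalues of $\tilde\Theta_{22}$ are below $1/2$, the first term is at least $\phi(1/2)q/2>qr/(4000n)$. Otherwise, project the columns of $B-B'$ onto the span of the remaining eigenvectors, and apply (28) with $d\ge qr/2$. In either case, $K(\tilde\Theta)>qr/(4000n)$ with posterior probability at least $5/6$.

For the Frobenius loss, the lower left block of $\Sigma_B^{-1}$ is $-B$, so (28) applies with $d=qr$ and $B'=-\tilde\Theta_{21}$. If $p\le n$, then $\|B\|_{op}\le3$ outside an event of probability $2e^{-n/2}$. In that case the map $(z,e)\mapsto x$ and its inverse have norm at most $4$, so the eigenvalues of $\Sigma_B$ lie in $[1/16,16]$.

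Since $5/6-4e^{-n/2}>1/2$, each of the two lower bounds holds at some $\Sigma_B$. Finally, $(\Sigma_B+tI)^{-1}\in\mathbf F^r$ for $t>0$. The densities and losses converge pointwise as $t\downarrow0$, so Fatou's lemma transfers the bounds to the suprema in the theorem. ∎

## Lemmas and proofs of lemmas

Lemma 1 plays the role of Lemma 2 of Wu, Qin & Zhu, and also controls the operator norm. Lemma 2 bounds the factor width, in the sense of Boman et al. (2005), by the determinant identity behind volume sampling (Deshpande et al., 2006). Lemmas 3 and 4 refer to the common set-up. Lemma 5 is a variant of the classical Chevet–Gordon bound.

**Lemma 1.** *Let $\Delta$ be diagonal, with $\operatorname{rank}(M-\Delta)\le k$. For $m\ge k$, obtain $\Delta'$ from $\Delta$ by setting to zero its $m$ diagonal entries of largest modulus, or all of them if $m\ge p$. Then*
$$\|\Delta'\|_F\le\|M\|_F,\qquad\|\Delta'\|_{op}\le\min\{\|M\|_{op},\ \|M\|_F/\sqrt{m-k+1}\}.$$

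*Proof.* By Weyl's inequality, the decreasingly ordered singular values satisfy $\sigma_i(\Delta')=\sigma_{m+i}(\Delta)\le\sigma_{m-k+i}(M)$. Also, $\sigma_j(M)\le\|M\|_F/\sqrt j$. ∎

**Lemma 2.** *For $r\le p-1$, every $\Theta\in\mathbf F^r$ is a finite sum of matrices $vv^T$, where each $v$ has at most $r+1$ nonzero entries.*

*Proof.* Diagonal scaling preserves the claim, so let $\Theta=I-L$ with $0\preceq L\preceq I$. By its spectral decomposition, $L$ is a convex combination of orthogonal projections of rank at most $r$, including zero. It suffices to treat $I-VV^T$, where $V$ has $l\le r$ orthonormal columns. The Cauchy–Binet formula gives
$$x^T(I-VV^T)x=\det\big([V,x]^T[V,x]\big)=\sum_{|J|=l+1}\det([V,x]_J)^2,$$
where the subscript selects rows. Each determinant in the sum is a linear form in the coordinates of $x$ indexed by $J$. ∎

**Lemma 3.** *With high probability, the following hold for all $k\ge1$ and all $M\in\mathbf M^k$ with $\|M\|_{op}\le1$, where $\beta=\kappa+k\gamma$:*

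*(a)* $|\operatorname{tr}\{M(Y^TY-I)\}|\le C\{\sqrt{k\gamma}\,\|M\|_F+\gamma\min(k,\sqrt k\,\|M\|_F)\}$;

*(b)* $|\operatorname{tr}\{M(W-Y^TY)\}|\le C\{\sqrt\kappa\,(\|M\|_F+\sqrt{k\gamma})+\kappa\}$;

*(c)* $|\operatorname{tr}\{M(W-\Gamma)\}|\le C(\sqrt\beta\,\|M\|_F+\beta)$.

Matrices with a larger bound on the operator norm are handled by rescaling.

*Proof.* (a) By (10), $\|Y^TY-I\|_{op}\le C(\sqrt\gamma+\gamma)$ with high probability. For a fixed diagonal $\Delta$, Bernstein's inequality gives
$$|\operatorname{tr}\{\Delta(Y^TY-I)\}|\le C(\sqrt\gamma\,\|\Delta\|_F+\gamma\|\Delta\|_{op})\tag{29}$$
with probability at least $1-2e^{-3p}$. The right side is a norm on a space of dimension $p$. Its unit sphere has a $1/2$-net, in the same norm, with at most $5^p$ points. After doubling $C$, (29) therefore holds for all diagonal $\Delta$ with high probability.

Lemma 1 with $m=k$ gives $M=\Delta'+M'$, where $\Delta'$ is diagonal and $\operatorname{rank}(M')\le2k$. The Frobenius and operator norms of $\Delta'$ are at most those of $M$. Hence $\|M'\|_*\le4\min(k,\sqrt k\,\|M\|_F)$. Apply (29) to $\Delta'$ and the operator norm bound to $M'$.

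(b) Since $\phi(x)-(\sqrt x-1)^2=2\phi(\sqrt x)\ge0$,
$$\|\Gamma^{1/2}-I\|_F^2\le\kappa.\tag{30}$$
Put $\Xi=Y(\Gamma^{1/2}-I)$. The variable $\|\Xi\|_F$ has mean at most $\sqrt\kappa$ and is a $\sqrt{\kappa/n}$-Lipschitz function of $\sqrt n\,Y$. Thus $\|\Xi\|_F\le2\sqrt\kappa$ with probability at least $1-e^{-n/2}$. As $W=(Y+\Xi)^T(Y+\Xi)$,
$$|\operatorname{tr}\{M(W-Y^TY)\}|\le2\|YM\|_F\|\Xi\|_F+\|\Xi\|_F^2.$$
Part (a), applied to $M^2\in\mathbf M^{2k}$, gives $\|YM\|_F^2\le C(\|M\|_F^2+k\gamma)$. This proves (b).

(c) Write $\Gamma-I=2(\Gamma^{1/2}-I)+(\Gamma^{1/2}-I)^2$. By (30), $|\operatorname{tr}\{M(\Gamma-I)\}|\le2\sqrt\kappa\,\|M\|_F+\kappa$. Add the bounds in (a) and (b). ∎

**Lemma 4.** *The following deterministic inequalities hold.*

*(a) For $0\le\theta\le1$, $\ \log|(1-\theta)I+\theta A|-\theta\log|A|\le\theta K(\Theta)+(1-\theta)\kappa$.*

*(b) $\|N\|_F^2\le\bar K$ and $\operatorname{tr}(Q\Gamma)\le2\bar K$.*

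*(c) For $M\succeq0$, $\ \operatorname{tr}(M\Gamma)\le2\operatorname{tr}(M)+2\kappa\|M\|_{op}$.*

*Proof.* In (a), the right side minus the left side equals $K\{\theta\Theta+(1-\theta)\Theta_*\}\ge0$.

For (b), put $d=2\log|(A+I)/2|-\log|A|$. Part (a) gives $d\le\bar K$, while $d=-\log|I-N^2|\ge\|N\|_F^2$. Since $I+N=2A(A+I)^{-1}$ and $Q=A+I-2(I+N)$, direct substitution gives
$$\operatorname{tr}(Q\Gamma)=\bar K+d-2K\{T(I+N)T\}\le2\bar K.$$

Part (c) follows from $\Gamma\preceq2I+2(\Gamma^{1/2}-I)^2$ and (30). ∎

**Lemma 5.** *Let $X\in\mathbb R^{a\times b}$ and $\zeta\in\mathbb R^a$ have independent standard normal entries. Let $\mathbf B\subset\mathbb R^a$ be nonempty, compact and convex. For $t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\sup_{\|v\|\le1}\operatorname{dist}(Xv,\mathbf B)\le\sqrt b+\mathbb E\operatorname{dist}(\zeta,\mathbf B)+t.$$

*Proof.* Put $h(w)=\max_{y\in\mathbf B}w^Ty$. By convexity and duality, the left side is the positive part of
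$$F(X)=\sup_{\|w\|=\|v\|=1}\{w^TXv-h(w)\}.$$
We use the Sudakov–Fernique inequality in the following form (Vitale, 2000): of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum.

For unit vectors, $\|wv^T-w'v'^T\|_F^2\le\|w-w'\|^2+\|v-v'\|^2$. We may therefore compare with the process $w^T\zeta+v^T\zeta'-h(w)$, where $\zeta'\in\mathbb R^b$ is an independent standard normal vector. This gives
$$\mathbb EF(X)\le\mathbb E\operatorname{dist}(\zeta,\mathbf B)+\sqrt b.$$
The function $F$ is $1$-Lipschitz in the Frobenius norm, so Gaussian concentration completes the proof. ∎
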